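# A short convergence proof for Todd's combined phase I – phase II potential reduction algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the convergence theorem for Todd's potential reduction algorithm, which solves a linear program from an infeasible start and needs no initial lower bound. The constants, the freedom in choosing step sizes and the hypotheses are those of the original theorem. In particular, the potential parameter is at least $n+\sqrt n$, and a recession condition is needed for the assertions on bounded iterates and finite lower bounds. The main simplification is that an optimal point or a ray of the relaxation used for lower bounds, once normalized, is a feasible search direction of length at most one.

## 1. Introduction

An interior-point method started at an infeasible point must reduce the infeasibility while controlling the cost. Ways of doing both without a large artificial cost have been found for projective methods (de Ghellinck and Vial [8], Anstreicher [2], Fraley [4], Todd [12]) and for affine potential reduction methods (Anstreicher [3], Freund [6, 7], Todd [13]).

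Our subject is the algorithm of [13]. Each iteration updates a lower bound by a two-variable linear program, and then takes as its direction the shortest solution of two or three linear inequalities. For a problem in $n$ variables and a parameter $q\ge n+\sqrt n$, Theorem 5.1 of [13] bounds the infeasibility and the gap at iteration $k$ by $\exp(-k/(4q))$ times a factor involving the size of the iterate. Under a recession condition, it also shows that an infinite run finds a finite lower bound, and has bounded iterates if the problem is feasible.

The only earlier proof of this theorem that we know is Todd's. Ours is simpler in three places.

First, the central fact is that the search direction exists and has length at most one. Todd argues by contradiction. He obtains multipliers from a theorem of the alternative or from the Karush–Kuhn–Tucker conditions, perturbs and rescales them, and constructs a better lower bound than the one just computed. We write down a feasible direction and bound its length by the triangle inequality.

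Second, we express potential reduction through ratios. One estimate then justifies the step for both potential functions, with or without a finite lower bound. The convergence bounds become telescoping products, with no induction over the ways the lower bound can change.

Third, the last two assertions follow from the boundedness of a single set containing all the iterates, so no thresholds on the iteration count are needed.

Several ingredients are old. Measuring possible progress along the direction to an optimal solution goes back to Karmarkar [10]. The norm estimate in Theorem 4.1 adapts an argument that we recall from Gonzaga [9] for a feasible iterate and a known optimal value. The relaxation is Todd's, following Fraley [4], and a two-constraint relaxation also underlies the projective analysis in [12]. Our contribution is to apply the norm estimate to a point or ray of this relaxation, where it meets all the constraints on the direction at once. The proof of inequality (8), the use of the arithmetic–geometric mean inequality and the idea of a normalized limit point are retained from [13]. Enforcing monotonicity of the cost is due to Anstreicher [1].

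Sections 2 and 3 set up the potential functions and the lower bounds. Section 4 constructs the direction, and section 5 proves the theorem. Section 6, which is not needed for that proof, treats the variants of the algorithm designed to end phase I. Results carry the same numbers as their counterparts in the report version of [13].

No result of [13] is assumed. Beyond elementary analysis we use two textbook facts [11, Chapter 7]. One is linear programming duality: if a linear program has a finite optimum, its dual attains the same value, and if it is unbounded, its dual is infeasible. The other is Farkas' lemma: if $My\le g$ has no solution, then some $u\ge0$ has $M^Tu=0$ and $g^Tu<0$.

## 2. Potential functions and scaling

The problem is

$$
\text{(P)}\qquad \min\{c^Tx:\ Ax=b,\ \xi^Tx=0,\ x\ge0\},\qquad x\in\mathbb R^n .
$$

Its optimal value is $v(P)$, taken to be $+\infty$ if it is infeasible. Write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. As in [13], we assume throughout that

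$$
Ae=b,\qquad \xi^Te>0,\qquad q\ge n+\sqrt n .
$$

The iterates are positive solutions of $Ax=b$, and the two potential functions are

$$
\phi_1(x)=q\ln\xi^Tx-\sum_j\ln x_j,\qquad \phi_2(x;z)=q\ln(c^Tx-z)-\sum_j\ln x_j .
$$

Consider a step from $x>0$ to $x^+>0$, taken when the lower bound is $z_+$ (possibly $-\infty$). Put

$$
\Delta_1=\xi^Tx>0,\qquad \Delta_2=c^Tx-z_+,\qquad r=\exp\Big(-\frac1{4q}\Big)\prod_j\Big(\frac{x_j^+}{x_j}\Big)^{1/q}. \tag{1}
$$

The algorithm requires a decrease of $1/4$ in $\phi_1$, and also in $\phi_2(\cdot\,;z_+)$ when $\Delta_2>0$. After exponentiation these requirements read

$$
1+\frac{\xi^T(x^+-x)}{\Delta_1}\le r, \tag{2}
$$

$$
1+\frac{c^T(x^+-x)}{\Delta_2}\le r\qquad\text{if }\Delta_2>0. \tag{3}
$$

When $\Delta_2=\infty$, Todd asks for the decrease in $\phi_2(\cdot\,;z)$ for every $z<c^Tx^+$. The steps then have $c^Tx^+\le c^Tx$, so this family of conditions is equivalent to its limit as $z\to-\infty$. That limit is $1\le r$, which is (3). Note also that (3) accepts a step that brings the cost to $z_+$ or below, where $\phi_2$ is to be regarded as $-\infty$.

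Let $X=\operatorname{diag}(x)$. Replacing $A,c,\xi$ by $AX,Xc,X\xi$, and each point $y$ by $X^{-1}y$, changes neither $v(P)$ nor anything in (1)–(3). In studying one iteration we may therefore take $x=e$.

## 3. Lower bounds

Let the iterate be $e$ and the current lower bound be $z\in[-\infty,\infty)$. A subscript $p$ denotes orthogonal projection onto the null space of $A$. If $x$ is feasible in (P), then $u=x-e$ lies in that null space. Hence it is feasible, with value $c^Tx-c^Te$, in Fraley's relaxation

$$
\text{(FR)}\qquad \min\{c_p^Tu:\ \xi_p^Tu=-\Delta_1,\ (e-e_p)^Tu=0,\ u\ge-e\}.
$$

The dual of (FR), with the sign of its objective reversed, is the following problem in the two variables $\lambda$ and $\tau$:

$$
\text{(FD)}\qquad \min\{\Delta_1\lambda+e^Ts:\ s=c_p-\lambda\xi_p-\tau(e-e_p)\ge0\}.
$$

The algorithm solves (FD). If it is unbounded, then (FR) and (P) are infeasible and the algorithm stops. In each of the other two cases we give the new bound $z_+\le v(P)$, and we record a pair $(u,t)$ for the analysis.

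* If (FD) has optimal value $\Delta$, then (FR) has an optimal solution $u$ with $c_p^Tu=-\Delta$. Thus $c^Te-\Delta\le v(P)$, and the algorithm sets $z_+=\max\{z,c^Te-\Delta\}$, which makes $\Delta_2\le\Delta$. We take $t=1$.
* If (FD) is infeasible, the algorithm sets $z_+=z$. Farkas' lemma gives $u\ge0$, orthogonal to $\xi_p$ and to $e-e_p$, with $c_p^Tu<0$. We take $t=0$.

In both cases

$$
(u,t)\ne0,\qquad t\ge0,\qquad u+te\ge0,\qquad e_p^Tu=e^Tu, \tag{4}
$$

and $(u,t)$ belongs to the cone $K$ defined by

$$
\xi_p^Tu\le-t\Delta_1,\qquad c_p^Tu\le-t\Delta_2,\qquad c_p^Tu\le0\ \text{ if }\Delta_2>0. \tag{5}
$$

If $\Delta_2=\infty$, which can happen only in the second case, the middle inequality stands for $t\le0$. Our pair satisfies the first inequality with equality.

## 4. Search direction

Todd's direction is the solution of

$$
\text{(SP)}\qquad
\begin{aligned}
\min\ \ &\|d\|\\
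&(q\xi_p-\Delta_1e_p)^Td\le-\Delta_1,\\
&(qc_p-\Delta_2e_p)^Td\le-\Delta_2,\\
&c_p^Td\le0\quad\text{if }\Delta_2>0,
\end{aligned}
$$

where the second constraint means $e_p^Td\ge1$ if $\Delta_2=\infty$. In terms of $\theta=(1-e_p^Td)/q$, the constraints say exactly that

$$
(d,\theta)\in K,\qquad q\theta+e_p^Td=1. \tag{6}
$$

Section 3 has supplied a point of $K$, so it remains only to normalize it.

**Theorem 4.1.** *Let $q\ge n+\sqrt n$. Unless (FD) is unbounded, (SP) has an optimal solution $d$, and it satisfies $Ad=0$ and $0<\|d\|\le1$.*

**Proof.** Take $(u,t)$ from section 3. A nonnegative vector $y$ has $e^Ty\ge\|y\|$, so (4) gives

$$
\sigma:=qt+e_p^Tu=e^T(u+te)+(q-n)t\ \ge\ \|u+te\|+\|te\|\ \ge\ \|u\|. \tag{7}
$$

The sum of the two norms is positive because $(u,t)\ne0$. Hence $(u,t)/\sigma$ satisfies (6), and $u/\sigma$ is a feasible point of (SP) of norm at most one. The feasible set is closed, so it has a shortest point $d$. The first constraint excludes $d=0$. Finally, $d_p$ is also feasible, so minimality forces $d=d_p$. ∎

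From now on $d$ is this optimal solution and $\theta$ is given by (6). Since $Ad=0$, the subscripts $p$ can be dropped in inner products with $d$.

We need one more property. If $x^+=e+\alpha d$ with $\alpha>0$ and $\xi^Tx^+\ge0$, then

$$
c^Tx^+\le\max\{c^Te,\ z_+\}. \tag{8}
$$

For $\Delta_2>0$ this follows from the third constraint of (SP). For $\Delta_2\le0$, the origin satisfies every constraint but the first. The first must then be tight at $d$, or else $d$ could be shortened. Thus $\xi^Tx^+=(1-\alpha\theta)\Delta_1$, whence $1-\alpha\theta\ge0$ and $c^Tx^+-z_+\le(1-\alpha\theta)\Delta_2\le0$.

The same construction serves for Anstreicher's subproblem [3]. In the form given in [13], with $\Delta_2$ finite, it replaces the last two constraints of (SP) by $(c_p-(\Delta_2/\Delta_1)\xi_p)^Td\le0$. Our vector $u/\sigma$ satisfies this too, because $\xi_p^Tu=-t\Delta_1$.

## 5. Convergence

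The algorithm starts from $x^0=e$ and a bound $z_0\in[-\infty,\infty)$ with $z_0\le v(P)$. Iteration $k$ has four steps.

1. Scale the data so that $x^k$ becomes $e$.
2. Solve (FD). Stop if it is unbounded. Otherwise update $z_k$ to $z_{k+1}=z_+$ as in section 3.
3. Solve (SP) for $d$.
4. Choose any $\alpha>0$ for which $x^+=e+\alpha d$ satisfies $x^+>0$, $\xi^Tx^+>0$, (2) and (3). Undo the scaling to obtain $x^{k+1}$.

In place of step 4, the algorithm may end phase I. It does so by moving along $d$ to a point $x^+>0$ with $\xi^Tx^+=0$ that satisfies (3) with the required decrease $1/4$ replaced by $0$. The next lemma shows that one of these two moves is always available.

**Lemma 5.1.** *For $0<\alpha\le1/2$, the point $x^+=e+\alpha d$ is positive and satisfies (2) and (3) with the required decrease $1/4$ replaced by $\alpha-\alpha^2$. Hence either $\alpha=1/2$ is acceptable in step 4, or some $\alpha\le1/2$ ends phase I.*

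**Proof.** By Theorem 4.1, $|\alpha d_j|\le1/2$, so $x^+>0$. We use the standard bound $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$. (The difference vanishes at $0$ and has derivative $y(1+2y)/(1+y)$.) Together with $\|d\|\le1$ and $e^Td=1-q\theta$, it gives $\sum_j\ln x_j^+\ge\alpha-\alpha^2-q\alpha\theta$. Therefore

$$
\exp\Big(-\frac{\alpha-\alpha^2}{q}\Big)\prod_j(x_j^+)^{1/q}\ \ge\ \exp(-\alpha\theta)\ \ge\ 1-\alpha\theta .
$$

Since $(d,\theta)\in K$, the left sides of (2) and (3) are at most $1-\alpha\theta$. This proves the first assertion. For the second, take $\alpha=1/2$ if $\xi^T(e+d/2)>0$. Otherwise take the $\alpha\in(0,1/2]$ with $\xi^Tx^+=0$. ∎

As in [13], the theorem is stated for the iterates with $\xi^Tx^k>0$. Section 6 deals with what follows the end of phase I.

**Theorem 5.1 (Todd).** *Assume $Ae=b$, $\xi^Te>0$, $z_0\le v(P)$ and $q\ge n+\sqrt n$. Put*

$$
B_k=\exp\Big(-\frac{k}{4q}\Big)\Big(\frac{e^Tx^k}{n}\Big)^{n/q}.
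$$

*Until the algorithm proves (P) infeasible or ends phase I, its iterates are well defined and, for any choice of step sizes in step 4, satisfy*

*(a) $Ax^k=b$, $x^k>0$ and $z_k\le v(P)$;*

*(b) $\xi^Tx^k\le B_k\,\xi^Te$;*

*(c) $c^Tx^k-z\le B_k\max\{0,\,c^Te-z\}$ for every real $z\ge z_k$;*

*(d) $c^Tx^k\le\max\{c^Tx^{k-1},z_k\}$ for $k\ge1$.*

*Suppose further that neither event ever occurs, and that*

$$
\{y:\ Ay=0,\ \xi^Ty=0,\ c^Ty\le0,\ y\ge0\}=\{0\}. \tag{9}
$$

*Then*

*(e) if $v(P)<\infty$, the numbers $e^Tx^k/n$ are uniformly bounded;*

*(f) $z_k$ is finite for some $k$.*

Part (c) includes both cases stated in [13], namely $z=z_k$ when $z_k$ is finite and any $z<c^Tx^k$ when it is not.

**Proof.** Section 3, Theorem 4.1 and Lemma 5.1 show that the iterates are well defined and satisfy (a). Part (d) is (8).

Let $r_i$ be the value of $r$ in iteration $i$. The arithmetic–geometric mean inequality gives

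$$
r_0r_1\cdots r_{k-1}=\exp\Big(-\frac k{4q}\Big)\prod_j(x_j^k)^{1/q}\le B_k. \tag{10}
$$

Since (2) says that $\xi^Tx^{i+1}\le r_i\,\xi^Tx^i$, this proves (b).

In (c) we may assume $c^Tx^k>z$. The lower bounds never decrease, so applying (d) backwards from $k$ gives $c^Tx^0\ge\dots\ge c^Tx^k>z$. In each iteration $i<k$ we thus have $0<c^Tx^i-z\le\Delta_2$, and by (3),

$$
0<\frac{c^Tx^{i+1}-z}{c^Tx^i-z}=1+\frac{c^T(x^{i+1}-x^i)}{c^Tx^i-z}\le1+\frac{c^T(x^{i+1}-x^i)}{\Delta_2}\le r_i .
$$

Multiplying these inequalities and using (10) proves (c).

Now assume (9). For every real $M$, the set

$$
S_M=\{x\ge0:\ Ax=b,\ \ c^Tx\le M,\ \ 0\le\xi^Tx\le(e^Tx/n)^{n/q}\,\xi^Te\}
$$

is bounded. Otherwise, take a sequence in $S_M$ with $e^Tx\to\infty$, and a limit point $y$ of $x/e^Tx$. Then $y\ge0$, $e^Ty=1$, $Ay=0$ and $c^Ty\le0$. Also $\xi^Ty=0$, because $n<q$. This contradicts (9).

If $v(P)<\infty$, then (a), (b) and (d) place every iterate in $S_M$ with $M=\max\{c^Te,v(P)\}$. This proves (e).

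If every $z_k$ were $-\infty$, the same three parts would place every iterate in $S_M$ with $M=c^Te$, so that $B_k\to0$. But (3) would give $r_i\ge1$ for all $i$, and hence $B_k\ge1$ by (10). This proves (f). ∎

## 6. Finite termination of phase I

When phase I ends, the algorithm can continue with $\xi^Tx=0$ appended to $Ax=b$. Then $\xi_p=0$ and $\Delta_1=0$. The variable $\lambda$ and the first constraint of (SP) drop out, and step 4 no longer requires (2) or $\xi^Tx^+>0$.

Feasibility gives $\Delta_2\ge0$, and if $\Delta_2=0$ we stop at an optimal point. Otherwise the arguments above apply, with the second constraint of (SP) now excluding $d=0$. Theorem 5.1 therefore extends to the later iterates, provided $B_k$ is multiplied by $\exp(1/(4q))$ to allow for the one step that ended phase I. Parts (e) and (f) again concern infinite runs under (9).

Todd also gives a variant for the case that $\xi^Tx$ is an artificial variable $x_n$, with $n\ge2$, in which $x_n$ is left out of the barrier. Let $\hat e=(1,\dots,1,0)^T$. The product in (1) now runs over $j<n$. In (FR) and (FD), $e-e_p$ becomes $\hat e-\hat e_p$. In (SP), $e_p$ becomes $\hat e_p$ and the constraint $\xi_p^Td\le0$ is added.

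**Proposition 6.1.** *Theorem 4.1 holds for this variant. So does Theorem 5.1, with*

$$
B_k=\exp\Big(-\frac k{4q}\Big)\Big(\frac{\hat e^Tx^k}{n-1}\Big)^{(n-1)/q}.
$$

**Proof.** Section 3 gives $(u,t)\in K$ as before, now with $\hat e_p^Tu=\hat e^Tu$. We have $u_p\ne0$, since either $\xi_p^Tu$ or $c_p^Tu$ is negative. The scaled $\xi$ is $\Delta_1$ times the last unit vector, so $\xi_p^Tu=-t\Delta_1$ says that the last component of $u_p$ is $-t$.

Let $w$ be $u$ with its last component lowered to $-t$. Then

$$
\|u_p\|^2=u^Tu_p=w^Tu_p-t(u_n+t)\le w^Tu_p,
$$

so $\|u_p\|\le\|w\|$. Since $w+te\ge0$, the estimate in (7) gives

$$
\sigma:=qt+\hat e_p^Tu=e^T(w+te)+(q-n+1)t\ \ge\ \|w\|\ \ge\ \|u_p\|>0 .
$$

Thus $u_p/\sigma$ has norm at most one and is feasible in the modified (SP), including its added constraint. The rest of sections 4 and 5 applies with $\theta=(1-\hat e_p^Td)/q$, with sums and products taken over $j<n$, and with $(\hat e^Tx/(n-1))^{(n-1)/q}$ in place of $(e^Tx/n)^{n/q}$. ∎
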